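# On absolute continuity in parametric constraint systems with Hölder error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution sets $F(p)\subset\mathbb R^d$ of parametric systems $h(p,x)\in K$, with $K$ closed and semialgebraic, which satisfy an error bound of order $\gamma\in(0,1)$ uniformly in $p$. Suppose that $\gamma$ is rational and that the data are polynomial in $x$, with coefficients of smoothness $1/\gamma$ in $p$. We prove that the distance to $F(p)$ and, for bounded $F$, the optimal value are locally absolutely continuous on lines, with derivatives in weak $L^{1/(1-\gamma)}$. Both the exponent and the smoothness are sharp. For $C^\infty$ data with finitely many parameters we obtain every smaller exponent. We also deduce that a continuous root of a monic polynomial of degree $n$, with $C^{n-1,1}$ coefficients on a compact interval, has its derivative in weak $L^{n/(n-1)}$.

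## 1. Introduction

Error bounds are a standard route to stability in parametric optimization. Let $\mathcal G$ be a normed space and consider the problem

$$\text{minimize } f(p,x)\quad\text{subject to}\quad x\in F(p)=\{x\in\mathbb R^d\mid h(p,x)\in K\}.\tag{1.1}$$

Here $p\in\mathcal G$ is a parameter, $f$ and $h=(h_1,\dots,h_n)$ are continuous, and $K\subset\mathbb R^n$ is nonempty, closed and semialgebraic. This format includes equalities and inequalities, as well as semidefinite and complementarity constraints. We write $\varphi(p)$ for the optimal value and put $\operatorname{res}(p,x)=\operatorname{dist}(h(p,x),K)$.

The mapping $F$ is R-regular if locally $\operatorname{dist}(x,F(p))\le M\operatorname{res}(p,x)$. This holds under Robinson's constraint qualification [15]. For equalities and inequalities, Bednarczuk, Minchenko and Rutkowski [1] derived it from lower semicontinuity and the relaxed constant rank condition. Further sufficient conditions are given in [6, 11]. For Lipschitz data, R-regularity implies that $F$ is Lipschitz-like [1], which means that $\operatorname{dist}(v,F(p))$ is locally Lipschitz in $(p,v)$ [16].

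Degenerate systems often satisfy only a Hölder bound $\operatorname{dist}(x,F(p))\le M\operatorname{res}(p,x)^\gamma$ with $\gamma<1$. The usual conclusion is then Hölder stability; see [5, 10] for results of this type. A Hölder function can be nowhere differentiable, so this conclusion gives no first-order sensitivity information.

We show that for sufficiently smooth data the Hölder estimate extends from intervals to unions of intervals. Let $g$ be $\operatorname{dist}(v,F(\cdot))$ or, if $F$ is bounded, $\varphi$. Assume that $\gamma$ is rational and that the data are polynomial in $x$ with coefficients of smoothness $1/\gamma$. Theorem 5.2 states that, locally,

$$\sum_i|g(b_i)-g(a_i)|\le C\Big(\sum_i\|b_i-a_i\|\Big)^{\gamma}\tag{1.2}$$

for all nonoverlapping segments $[a_i,b_i]$ of any line. For finite-dimensional $\mathcal G$ it follows that $g$ is $\tau$-Lipschitz outside a set of measure $O(\tau^{-1/(1-\gamma)})$. No convexity, rank condition or second-order condition is used. Unlike [1], we need a finite-dimensional decision variable and differentiability in $p$.

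For $C^\infty$ data and finite-dimensional $\mathcal G$ we obtain (1.2) with every exponent below $\gamma$. For bounded convex-valued $F$ given by polynomials with more than $2/\gamma$ derivatives in $p$, we also prove absolute continuity in the Hausdorff metric. The latter fails without convexity.

If the data are semialgebraic in $p$ as well, absolute continuity follows from the finiteness properties of semialgebraic sets; compare [4]. Smooth coefficients, in contrast, can pass through degenerate configurations infinitely often. The closest results known to us in that situation concern a single equation. Ghisi and Gobbino [7] proved the sharp weak-type estimate for radicals of smooth functions. Parusiński and Rainer [13] proved that continuous roots of monic polynomials of degree $n$ with $C^{n-1,1}$ coefficients lie in $W^{1,r}$ for all $r<n/(n-1)$, and asked whether the weak-type estimate holds at the endpoint. Theorem 3.1 below gives the endpoint estimate for every semialgebraic function that is Hölder of rational order, and so answers that question. The use of Taylor approximation to bring semialgebraic geometry into smooth analysis goes back to Yomdin [18].

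Section 2 collects definitions and tools. Section 3 proves the criterion of absolute continuity. Section 4 gives sufficient conditions for Hölder error bounds. Section 5 contains the results on (1.1) and examples showing their limits. Section 6 treats bilevel programs and roots of polynomials.

## 2. Basic concepts and definitions

We write $|E|$ for Lebesgue measure and $B$ for the closed unit ball. For $\kappa=k+\alpha$ with $k\in\mathbb N$ and $\alpha\in(0,1]$, put $\mathcal C^\kappa=C^{k,\alpha}$. Thus $\mathcal C^2=C^{1,1}$. The Hölder seminorm is denoted by $[\,\cdot\,]_\alpha$.

**Definition 2.1.** The mapping $F$ is *R-regular of order $\gamma$* at $(p^0,x^0)\in\operatorname{gr}F$ relative to $P\subset\mathcal G$ if there is $M>0$ such that

$$\operatorname{dist}(x,F(p))\le M\operatorname{res}(p,x)^\gamma\tag{2.1}$$

for all $x$ near $x^0$ and all $p\in P$ near $p^0$.

It is *boundedly R-regular of order $\gamma$* at $p^0$ relative to $P$ if there are $M>0$ and a compact cube $Q$ such that, for all $p\in P$ near $p^0$, we have $F(p)\subset Q$ and (2.1) holds for all $x\in Q$.

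By compactness, the second property holds if $F$ is locally bounded at $p^0\in\operatorname{dom}F$ and has the first property at every point of $\{p^0\}\times F(p^0)$.

**Definition 2.2.** A function $g$ on a subset of a normed space is *absolutely continuous of order $\gamma$*, with constant $C$, if (1.2) holds for every finite family of nonoverlapping segments which lie on one line and have endpoints in that subset. The same term is used for maps into a metric space.

**Lemma 2.3.** *Let $\gamma\in(0,1)$ and $q=1/(1-\gamma)$.*

*(a) A real function $g$ on a compact interval is absolutely continuous of order $\gamma$ if and only if it is absolutely continuous and $|\{|g'|>\tau\}|\le C_0\tau^{-q}$ for some $C_0$ and all $\tau>0$. Each of $C$ and $C_0$ can be bounded in terms of the other and $\gamma$.*

*(b) Let $g_1,\dots,g_N$ be real functions on an interval, absolutely continuous of order $\gamma$ with constant $C$. If $g$ is continuous and agrees at each point with some $g_j$, then $g$ has the same property with constant $NC$.*

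*Proof.* (a) The weak-type bound gives
$$\int_E|g'|\le\int_0^\infty\min\{|E|,C_0\tau^{-q}\}\,d\tau=\gamma^{-1}C_0^{1-\gamma}|E|^\gamma .$$
Conversely, (1.2) gives absolute continuity and $\int_E|g'|\le C|E|^\gamma$ for measurable $E$. Take $E=\{|g'|>\tau\}$.

(b) The interval $g([a,b])$ is covered by the intervals $g_j([a,b])$. Hence $|g(b)-g(a)|\le\sum_j\operatorname{osc}_{[a,b]}g_j$, and each oscillation is the absolute increment of $g_j$ over a subinterval of $[a,b]$. ∎

A *semialgebraic family* of sets or functions is one that is jointly semialgebraic in the variable and a finite-dimensional parameter. We use three facts.

**(F1)** First-order formulas and rational powers preserve semialgebraicity, and semialgebraic choice is available. In a semialgebraic family of subsets of $\mathbb R$, the number of boundary points is bounded. In a semialgebraic family of functions of one variable, each domain splits into a bounded number of points and of intervals on which the function is $C^1$ and monotone [2, 17].

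**(F2)** For a semialgebraic family of functions of one variable there is $D$ such that each graph lies in the zero set of a nonzero polynomial of degree at most $D$. Indeed, describe the graphs by sign conditions on finitely many polynomials. For a fixed parameter, multiply those polynomials that do not vanish identically. The product vanishes on the graph, because the graph has no interior point.

**(F3)** (Kurdyka and Parusiński [9, Section 1].) For a semialgebraic family of subsets of a Euclidean space there are $N_0$ and $\mu\ge1$ such that every member is a union of at most $N_0$ pieces with the following property. Any two points $\xi,\xi'$ of a piece are joined in that piece by an arc of length at most $\mu\|\xi-\xi'\|$.

## 3. Criterion of absolute continuity

In this section $\gamma\in(0,1)$ is rational, $\kappa=1/\gamma=k+\alpha$ and $q=1/(1-\gamma)$.

**Theorem 3.1.** *Let $(\Phi_w)$ be a semialgebraic family of real functions on a semialgebraic set $Z\subset\mathbb R^m$ such that*
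$$|\Phi_w(z)-\Phi_w(z')|\le\|z-z'\|^\gamma\qquad(z,z'\in Z).$$
*There is $C$, depending only on the family and on $\gamma$, with the following property. For every $w$, every compact interval $\Delta$ and every $c\in\mathcal C^\kappa(\Delta,\mathbb R^m)$ with values in $Z$, the function $\Phi_w\circ c$ is absolutely continuous of order $\gamma$ with constant*
$$C\big(\|c'\|_\infty+|\Delta|^{\kappa-1}[c^{(k)}]_\alpha\big)^\gamma .$$

We begin with a reduction. Apply the following three operations in turn:

- extend $\Phi_w$ to $\mathbb R^m$ by $\inf_{z'\in Z}\{\Phi_w(z')+\|z-z'\|^\gamma\}$;
- replace $\Phi$ by $b^{-\gamma}\Phi(b\,\cdot)$, where $b>0$;
- replace $\Phi$ by $\inf_u\{\Phi(\cdot+u)+\lambda\|u\|\}$, where $\lambda>0$.

Each operation preserves the Hölder constant $1$, and the resulting functions form one semialgebraic family, with parameters $(w,b,\lambda)$. The last operation produces Lipschitz functions which converge uniformly to $\Phi$ as $\lambda\to\infty$, and (1.2) passes to uniform limits.

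Rescale $\Delta$ and $c$, and use Lemma 2.3(a). It then suffices to prove

$$|\{t\in[0,1]\mid |g'(t)|>\tau\}|\le C\tau^{-q},\qquad g=\psi\circ c,\tag{3.1}$$

where $\psi$ is any member of the new family, $\|c'\|_\infty\le1$ and $[c^{(k)}]_\alpha\le1$. All constants below depend only on this family and on $\gamma$. In particular, they do not depend on the Lipschitz constant of $\psi$.

Let $\mathcal P$ be the space of polynomial curves $\mathbb R\to\mathbb R^m$ of degree at most $k$. For $S\in\mathcal P$, $s\in\mathbb R$ and $r\in(0,1]$ put
$$\rho(S,s;r)=\frac{|\psi(S(s+r))-\psi(S(s))|}{r}.$$
The first lemma says that this quotient cannot fall from a large value to a much smaller one without a quick drop somewhere.

**Lemma 3.2.** *There are $\Gamma\ge4$, $\Lambda\ge1$ and $j_0\in\mathbb N$ with the following property. Suppose that $\rho=\rho(S,s;\cdot)$ satisfies $\rho(0+)>\tau$ and $\rho(1)<\tau\Gamma^{-j_0}$. Then there are $y\in\{\tau\Gamma^{-j}\mid0\le j<j_0\}$ and $r\in(0,1)$ such that*
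$$\rho(r)=y,\qquad \rho(r')\le y/4\quad\text{whenever }\Lambda r\le r'\le1 .$$

*Proof.* Take $D$ from (F2). Put $n_0=(D+1)^2$, $j_0=n_0^2$, $\Gamma=4n_0^2$ and $y_j=\tau\Gamma^{-j}$. For $0\le j\le j_0$ let $r_j$ be the largest $r\le1$ with $\rho(r)\ge y_j$. By continuity, $\rho(r_j)=y_j$ and $r_0<\dots<r_{j_0}<1$.

A nonzero polynomial of degree at most $D$ vanishes at all the points $(r_j,y_j)$. At each of them, its two terms of largest absolute value have a ratio of absolute value between $1/n_0$ and $n_0$. There are fewer than $n_0^2$ pairs of terms, so the same pair occurs at two indices $j<j'$. Dividing the two ratios gives
$$n_0^{-2}\le(r_{j'}/r_j)^a\,\Gamma^{-b(j'-j)}\le n_0^2,$$
with integers $(a,b)\ne(0,0)$ such that $0\le a\le D$ and $|b|\le D$. The choice of $\Gamma$ excludes $a=0$. Hence
$$r_{j+1}/r_j\le r_{j'}/r_j\le n_0^2\Gamma^{Dj_0}=:\Lambda .$$
Take $y=y_j$ and $r=r_j$. For $r'\ge\Lambda r$ we have $\rho(r')\le y_{j+1}\le y/4$. ∎

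**Definition 3.3.** Let $y>0$ and $\ell\in(0,1]$. A pair $(S,s)\in\mathcal P\times\mathbb R$ is a *$(y,\ell)$-peak* if $\rho(S,s;r)\ge y$ for some $r\in[\ell/2,\ell]$, and $\rho(S,s;r')\le y/4$ whenever $\Lambda\ell\le r'\le1$.

The second lemma bounds the number of separated peaks near one polynomial curve.

**Lemma 3.4.** *There are $N\in\mathbb N$ and $\mu\ge1$ with the following property. Let $T\in\mathcal P$, let $J$ be an interval of length at most $1$, and let $a>0$ satisfy*
$$40\mu\,a^\gamma\ell^{\gamma-1}\le y.\tag{3.2}$$
*Let $(S_i,s_i)$ be $(y,\ell)$-peaks such that*

1. *$[s_i,s_i+\ell]\subset J$ and $\|S_i'-T'\|\le a$ on $J$;*
2. *$|s_i-s_j|\ge2\Lambda\ell$ for $i\ne j$;*
3. *$\|(S_i-T)(s_i)-(S_j-T)(s_j)\|\le a|s_i-s_j|$ for all $i,j$.*

*Then there are at most $N$ of these peaks.*

*Proof.* Let $Z^\pm$ be the set of $(s,u)\in\mathbb R\times\mathbb R^m$ for which some $r\in[\ell/2,\ell]$ satisfies
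$$\pm\big[\psi(T(s+r)+au)-\psi(T(s)+au)\big]\ge\tfrac34yr.\tag{3.3}$$
These sets form a semialgebraic family. Take $N_0$ and $\mu$ from (F3), and put $N=2N_0$.

Let $e_i=(S_i-T)(s_i)/a$. For $0\le r\le\ell$, condition 1 gives $\|S_i(s_i+r)-T(s_i+r)-ae_i\|\le a\ell$. By (3.2), $(a\ell)^\gamma\le y\ell/40$. Hence $(s_i,e_i)\in Z^+\cup Z^-$.

Suppose that there are more than $N$ peaks. Then two of these points, $(s,e)$ and $(s',e')$ with $L=s'-s>0$, lie in the same piece of, say, $Z^+$. The case of $Z^-$ is symmetric. Let $S$ be the polynomial belonging to the first point. By condition 3, the points are joined in $Z^+$ by an arc of length at most $2\mu L$.

We choose successive points $(\sigma_i,u_i)$ on this arc, starting from $(\sigma_0,u_0)=(s,e)$. As long as $\sigma_i\le s'-\ell$, take $r_i$ as in (3.3) for $(\sigma_i,u_i)$. By the intermediate value theorem, a later point of the arc has first coordinate $\sigma_i+r_i$. Call it $(\sigma_{i+1},u_{i+1})$.

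The process stops after $\nu\le2L/\ell$ steps. The number $L'=\sigma_\nu-s$ lies in $(L-\ell,L]$, so condition 2 gives
$$\Lambda\ell\le L/2\le L'\le1 .$$
Add the inequalities (3.3) along the chain, and use the Hölder property of $\psi$ each time $u_i$ is changed. This gives
$$\psi(S(s+L'))-\psi(S(s))\ge\tfrac34yL'-\sum_{i=0}^{\nu}\delta_i^\gamma,$$
where $\delta_i=a\|u_{i+1}-u_i\|$ for $i<\nu$ and $\delta_\nu=\|(S-T)(\sigma_\nu)-au_\nu\|$.

The length of the arc gives $\sum_{i<\nu}\delta_i\le2\mu aL$. Together with condition 1 it also gives $\delta_\nu\le aL+2\mu aL$. By concavity and (3.2),
$$\sum_{i=0}^\nu\delta_i^\gamma\le(3L/\ell)^{1-\gamma}(5\mu aL)^\gamma\le5\mu a^\gamma\ell^{\gamma-1}L\le\tfrac14yL'.$$
Thus $\rho(S,s;L')\ge y/2$, which contradicts the definition of a peak. ∎

*Proof of Theorem 3.1.* We prove (3.1). Let $T_t\in\mathcal P$ be the Taylor polynomial of $c$ at $t$. Say that $S$ is *$(s,R)$-close* to $T$ if
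$$\|(S-T)^{(j)}(s)\|\le R^{\kappa-j},\qquad j=0,\dots,k.$$
By Taylor's formula, $T_s$ is $(s,R)$-close to $T_t$ whenever $s,t\in[0,1]$ and $|s-t|\le R$. Since $\sum_j2^j/j!<7.5$, closeness implies
$$\|S-T\|\le7.5R^\kappa,\qquad\|S'-T'\|\le7.5R^{\kappa-1}\qquad\text{on }[s-2R,s+2R].\tag{3.4}$$
Also $\|T_t'\|\le2$ on $[0,1]$, so $\|T_t'\|\le b_0$ on $[0,2]$ for some $b_0=b_0(k)\ge1$. Therefore
$$\rho(T_t,t;r)\le b_0r^{\gamma-1}.\tag{3.5}$$

Fix $\varepsilon=2^{-i_0}\le1/(12N)$ and $A=\max\{2b_0,\,1200\mu/\varepsilon\}$. For a level $y$ put $\theta=(A/y)^q$, so that $\theta^{\gamma-1}=y/A$. Estimate (3.1) is trivial for bounded $\tau$. We may thus assume that $2\Lambda\theta\le1$ for all $y\ge\tau\Gamma^{-j_0}$. In particular, $\tau\Gamma^{-j_0}>b_0$.

*Step 1: every point of large slope is a peak.* Let $t\in(0,1)$ and $|g'(t)|>\tau$. Since $\psi$ is Lipschitz and $c(t+r)-T_t(t+r)=o(r)$, we have $\rho(T_t,t;0+)=|g'(t)|$. Lemma 3.2 provides $y$ and $r$, and (3.5) gives $r\le(b_0/y)^q\le\theta/2$. Hence $(T_t,t)$ is a $(y,\theta R)$-peak for some $R\in\{2^{-1},2^{-2},\dots\}$.

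There are only $j_0$ possible levels $y$, all comparable with $\tau$. Fix one of them. For a half-open dyadic interval $J\subset[0,1)$ of length $R\le1/2$, put
$$X_J=\{t\in J\mid (T_t,t)\text{ is a }(y,\theta R)\text{-peak}\}.$$
Call $J$ *active* if $X_J\ne\emptyset$. It remains to show that $\sum_J|X_J|\le C\theta$.

Below, $J^*$ is the closed interval of length $2R$ concentric with $J$, and $T$ is the Taylor polynomial of $c$ at their common centre.

*Step 2: the estimate in one interval.* Take points $s_i\in X_J$ with mutual distances at least $2\Lambda\theta R$. Apply Lemma 3.4 on $J^*$ with
$$S_i=T_{s_i},\qquad \ell=\theta R,\qquad a=15R^{\kappa-1}.$$
Condition 1 follows from (3.4) and $\theta\le1/2$. Condition 3 holds because $(S_i-T)(s_i)=(c-T)(s_i)$ and $\|c'-T'\|\le R^{\kappa-1}$ on $J$. Since $(\kappa-1)\gamma=1-\gamma$, we have $a^\gamma\ell^{\gamma-1}=15^\gamma y/A$, which gives (3.2).

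So there are at most $N$ such points. Taking a maximal family, we obtain
$$|X_J|\le4N\Lambda\theta|J|.\tag{3.6}$$

*Step 3: the total length of the active intervals.* For $t\in[0,1]$, let $U_t$ be the set of $R\in(0,1]$ for which there is a $(y,\theta R)$-peak $(S,s)$ such that $|s-t|\le R$ and $S$ is $(s,R)$-close to $T_t$.

This definition involves $c$ only through the polynomial $T_t$, and $\kappa$ is rational. Hence the sets $U_t$ belong to one semialgebraic family, with parameters $\psi,y,\theta,T_t,t$. By (F1), each has at most $N_1$ boundary points.

Let $J$ be active and of length $R$. Any $s\in X_J$, with $S=T_s$, shows that $R\in U_t$ for **every** $t\in J$. We claim that $\varepsilon R\notin U_t$ on at least half of $J$.

Let $t_i\in J$ have mutual distances at least $3\varepsilon R$ and satisfy $\varepsilon R\in U_{t_i}$. Let $(S_i,s_i)$ be the corresponding peaks. Then $|s_i-s_j|\ge\varepsilon R$ for $i\neq j$. Moreover, $S_i$ is $(s_i,R)$-close to $T_{t_i}$, and $T_{t_i}$ is $(t_i,R)$-close to $T$. By (3.4),
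$$\|S_i-T\|\le15R^\kappa,\qquad\|S_i'-T'\|\le15R^{\kappa-1}\qquad\text{on }J^*.$$
Thus conditions 1–3 of Lemma 3.4 hold on $J^*$ with $\ell=\theta\varepsilon R$ and $a=30R^{\kappa-1}/\varepsilon$. So does (3.2), because $a^\gamma\ell^{\gamma-1}\le30y/(\varepsilon A)$.

There are therefore at most $N$ points $t_i$. Consequently, $\{t\in J\mid\varepsilon R\in U_t\}$ is covered by $N$ intervals of length $6\varepsilon R$. Removing them from $J$ leaves a set $E_J$ with $|E_J|\ge R/2$, which proves the claim.

If $t\in E_J$, then $R\in U_t$ and $\varepsilon R\notin U_t$, so $[\varepsilon R,R]$ contains a boundary point of $U_t$. A given point lies in at most $i_0+1$ intervals $[\varepsilon R,R]$ with dyadic $R$. Hence each $t$ belongs to at most $N_1(i_0+1)$ of the sets $E_J$, and
$$\sum_{J\text{ active}}|J|\le2\sum_{J\text{ active}}|E_J|\le2N_1(i_0+1).$$
Together with (3.6), this gives $\sum_J|X_J|\le C\theta\le C'\tau^{-q}$. ∎

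## 4. Lower semicontinuity and R-regularity of order $\gamma$

We call the data *polynomial* if they are polynomials in $x$ of degree bounded independently of $p$. In that case $c(p)\in\mathbb R^m$ is the vector of their coefficients, and $f_z,h_z$ are the polynomials with coefficient vector $z$.

The next statement is a standard consequence of Łojasiewicz's inequality. It supplies an error bound of some order without a constraint qualification.

**Proposition 4.1.** *Let the data be polynomial, and let $c(P)$ lie in a compact semialgebraic set $Z$. Assume that, on $Z$, the mapping $z\mapsto F_z=\{x\mid h_z(x)\in K\}$ is lower semicontinuous and has nonempty values contained in a compact cube $Q$. Then $F$ is boundedly R-regular of some rational order at every $p^0\in P$ relative to $P$.*

*Proof.* The mapping $z\mapsto F_z$ has closed graph, so $\operatorname{dist}(x,F_z)$ is continuous on $Z\times Q$. This function is semialgebraic and vanishes wherever $\operatorname{dist}(h_z(x),K)$ does. Apply Łojasiewicz's inequality [2, Corollary 2.6.7]. ∎

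**Remark 4.2.** The order is sometimes explicit. Consider inequalities $h_i(p,x)\le0$ that are strongly convex in $x$ with a common modulus $\sigma>0$, and put $H=\max_ih_i$. Let $x'$ be the projection of an infeasible point $x$ onto $F(p)\ne\emptyset$. The midpoint of $x$ and $x'$ is infeasible, so
$$0<\tfrac12H(p,x)-\tfrac\sigma8\|x-x'\|^2.$$
Thus $F$ is R-regular of order $1/2$ relative to $\operatorname{dom}F$.

## 5. Absolute continuity of distance functions, values and sets

We consider two classes of data.

**(A1)** The data are polynomial, with coefficients of class $\mathcal C^{1/\gamma}$ near $p^0$.

**(A2)** The space $\mathcal G$ is finite-dimensional and the data are of class $C^\infty$.

**Lemma 5.1.** *Let $\gamma\in(0,1)$ be rational, $Q$ a compact cube, $M>0$ and $\eta\in\{0,1\}$. Put*
$$g(p)=\min_{x\in Q}\{f(p,x)+\eta\|x-v\|+M\operatorname{res}(p,x)^\gamma\}.$$
*Near $p^0$, the function $g$ is absolutely continuous of order $\gamma$ under (A1), and of every order $\beta<\gamma$ under (A2). The neighbourhood and the constants do not depend on $v$.*

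*Proof.* We work on a small closed ball around $p^0$ of diameter at most $1$.

Under (A1), $g=\Phi_v\circ c$, where
$$\Phi_v(z)=\min_{x\in Q}\{f_z(x)+\eta\|x-v\|+M\operatorname{dist}(h_z(x),K)^\gamma\}.$$
This family is semialgebraic. On a ball containing the values of $c$, it is $\gamma$-Hölder uniformly in $v$. Apply Theorem 3.1 on each line.

Assume (A2), and fix a large integer $\nu$. Divide $Q$ into $2^{jd}$ equal cubes $Q'$. Define $g_{Q'}$ like $g$, but minimize over $Q'$ and replace $f(p,\cdot)$ and $h(p,\cdot)$ by their Taylor polynomials of degree $\nu-1$ at the centre of $Q'$. The coefficients are smooth in $p$, with bounds independent of $Q'$. Treating $Q'$ as one more parameter, we see as above that the $g_{Q'}$ are absolutely continuous of order $\gamma$ with a common constant.

Put $g_j=\min_{Q'}g_{Q'}$. Then $|g_j-g|\le\omega_j:=C2^{-j\nu\gamma}$. By Lemma 2.3(b), $g_j$ is absolutely continuous of order $\gamma$ with constant $C2^{jd}$.

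For cubes $Q'$ and $Q''$ of generations $j$ and $j+1$, truncate $g_{Q''}-g_{Q'}$ at $\pm2\omega_j$. The result is a semialgebraic function of the two coefficient vectors, with modulus of continuity
$$\min\{Ct^\gamma,4\omega_j\}\le C\omega_j^{1/2}t^{\gamma/2}.$$
After division by $C\omega_j^{1/2}$, all these functions belong to one family to which Theorem 3.1 applies with exponent $\gamma/2$. So each truncated difference has variation at most $C\omega_j^{1/2}$ on every line.

At each point, $g_{j+1}-g_j$ agrees with one of these truncated differences. By Lemma 2.3(b), its variation is at most $C2^{-j(\nu\gamma/2-2d)}$. Write $g=g_j+\sum_{i\ge j}(g_{i+1}-g_i)$. If $\nu\gamma/2>2d$, then for segments of total length $\delta$ we obtain
$$\sum_i|g(b_i)-g(a_i)|\le C2^{jd}\delta^\gamma+C2^{-j(\nu\gamma/2-2d)}.$$
Choose $\nu$ with $(\nu\gamma/2-2d)(\gamma-\beta)\ge\beta d$, and choose $j$ so that $2^{jd}$ is comparable with $\delta^{\beta-\gamma}$. Both terms are then $O(\delta^\beta)$. ∎

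**Theorem 5.2.** *Let $\gamma\in(0,1)$. Assume either that $\gamma$ is rational, (A1) holds and $\beta=\gamma$, or that (A2) holds and $0<\beta<\gamma$.*

*(a) Let $F$ be R-regular of order $\gamma$ at $(p^0,x^0)$ relative to $P$. Then there are neighbourhoods $V(p^0)$ and $V(x^0)$ such that the functions $\operatorname{dist}(v,F(\cdot))$, $v\in V(x^0)$, are absolutely continuous of order $\beta$ on $V(p^0)\cap P$ with a common constant.*

*(b) Let $F$ be boundedly R-regular of order $\gamma$ at $p^0$ relative to $P$. Then $\varphi$ is absolutely continuous of order $\beta$ on $V(p^0)\cap P$ for some neighbourhood $V(p^0)$.*

*Proof.* Under (A2), first decrease $\gamma$ to a rational number greater than $\beta$.

(a) Take a cube $Q$ centred at $x^0$ on which (2.1) holds. For $(p,v)$ near $(p^0,x^0)$ with $p\in P$, inequality (2.1) shows that the points of $F(p)$ nearest to $v$ lie in $Q$. Using (2.1) again,
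$$\operatorname{dist}(v,F(p))=\min_{x\in Q}\{\|x-v\|+M\operatorname{res}(p,x)^\gamma\}.$$

(b) Let $l>0$ be a Lipschitz constant of $f(p,\cdot)$ on $Q$ for $p$ near $p^0$. Exact penalization [3, Proposition 2.4.3] and (2.1) give
$$\varphi(p)=\min_{x\in Q}\{f(p,x)+lM\operatorname{res}(p,x)^\gamma\}.$$

In both cases Lemma 5.1 applies. ∎

**Remark 5.3.** Let $\mathcal G$ be Euclidean, and let $P$ be a neighbourhood of $p^0$. By Lemma 2.3(a) and Fubini's theorem, each function $g$ in Theorem 5.2 has a weak gradient with
$$|\{\|\nabla g\|>\tau\}|\le C\tau^{-1/(1-\beta)}.$$
Thus $g\in W^{1,r}$ near $p^0$ for $1\le r<1/(1-\beta)$. The pointwise estimate of $g$ by the maximal function of $\|\nabla g\|$ (see [8]) then shows that $g$ is $\tau$-Lipschitz outside a set of measure $O(\tau^{-1/(1-\beta)})$.

For convex values, the sets themselves move absolutely continuously. We do not claim that the exponent below is optimal.

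**Theorem 5.4.** *Let $F$ be boundedly R-regular of rational order $\gamma\in(0,1)$ at $p^0$ relative to $P$, and let $F(p)$ be convex for $p\in P$. Let $h$ be polynomial in $x$, with coefficients of class $\mathcal C^\nu$ for an integer $\nu>2/\gamma$. Then, on $P$ near $p^0$, the mapping $F$ is absolutely continuous of order $\gamma/2-1/\nu$ in the Hausdorff metric $d_H$.*

*Proof.* Let $Y$ be a closed ball containing $Q+B$, and put $l=\operatorname{diam}Y$. Let $\chi_z$ be the convex envelope on $Q$ of $lM\operatorname{dist}(h_z(\cdot),K)^\gamma$. Define
$$e(z,v)=\min_{x\in Q}\{\tfrac12\|x-v\|^2+\chi_z(x)\}.$$
This function is semialgebraic by Carathéodory's theorem. It is $\gamma$-Hölder in $z$ on bounded sets, uniformly in $v\in\mathbb R^d$. As a Moreau envelope, it has a $1$-Lipschitz gradient in $v$.

For $p\in P$ near $p^0$, the function $\chi_{c(p)}$ vanishes on $F(p)$ and majorizes the convex function $l\operatorname{dist}(\cdot,F(p))$. Hence $e(c(p),v)=\frac12\operatorname{dist}(v,F(p))^2$ for $v\in Y$.

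Suppose that $x\in F(p)$ has distance $\delta>0$ from $F(p')$, with projection $x'$. The point $v=x+(x-x')/\delta\in Y$ has distance $1+\delta$ from $F(p')$ and at most $1$ from $F(p)$. Therefore
$$d_H(F(p),F(p'))\le\|e(c(p),\cdot)-e(c(p'),\cdot)\|_{C(Y)}.\tag{5.1}$$

Next let $u(t,v)=e(S(t),v)-e(T(t),v)$ on an interval $J$, where $S$ and $T$ are polynomial curves of degree less than $\nu$ that map $J$ into a fixed ball. Put
$$\omega=\sup_{J\times\mathbb R^d}|u|,\qquad \zeta(t)=\sup_{v\in Y}|\partial_t^+u(t,v)|.$$
We claim that
$$\int_J\zeta\le C\sqrt\omega.\tag{5.2}$$
Since $\nabla_vu$ is $2$-Lipschitz in $v$, Taylor's formula gives $\|\nabla_vu\|\le C\sqrt\omega$. Applied to $u(t,\cdot)-u(t',\cdot)$, the same argument shows that $\nabla_vu$ is jointly continuous. For $\lambda>0$, choose a semialgebraic $v(t)\in Y$ with $|\partial_t^+u(t,v(t))|\ge\frac12\min\{\zeta(t),\lambda\}$. Outside a finite set,
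$$\partial_t^+u(t,v(t))=\frac d{dt}u(t,v(t))-\langle\nabla_vu(t,v(t)),v'(t)\rangle .$$
By (F1), the two terms on the right have $L^1$ norms at most $C\omega$ and $C\sqrt\omega$, uniformly in $\lambda$. Since $\omega$ is bounded, letting $\lambda\to\infty$ proves (5.2). Each $u(\cdot,v)$ is continuous and piecewise $C^1$, so the integral of $\zeta$ over any subinterval bounds the variation there of $t\mapsto u(t,\cdot)\in C(Y)$.

Restrict $c$ to a segment of length at most $1$, and divide it into $2^j$ equal intervals $J$. Let $T_J$ be a Taylor polynomial of $c$ of degree $\nu-1$ at a point of $J$. Put $e_j(t)=e(T_J(t),\cdot)$ for $t\in J$. Then $e_j(t)$ is within $C2^{-j\nu\gamma}$ of $e(c(t),\cdot)$. By (5.2), the variation of $e_{j+1}-e_j$, including its jumps, is at most $C2^{j(1-\nu\gamma/2)}$.

Now apply (5.2) on subintervals $L\subset J$, with $S=T_J$ and $T$ a constant value of $T_J$ on $L$. This gives $\int_L\zeta\le C|L|^{\gamma/2}$, where $\zeta$ does not depend on $L$. By (F1), $\zeta$ has boundedly many intervals of monotonicity. Hence $\int_E\zeta\le C|E|^{\gamma/2}$ for all measurable $E\subset J$.

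Summing as in Lemma 5.1 and using (5.1), we obtain, for segments of total length $\delta$,
$$\sum_id_H(F(a_i),F(b_i))\le C2^j\delta^{\gamma/2}+C2^{j(1-\nu\gamma/2)}.$$
Choose $2^{-j}$ comparable with $\delta^{1/\nu}$. ∎

In particular, when $P$ is an interval, Moreau's existence and uniqueness theorem [12] applies locally to the sweeping process driven by such an $F$, without Slater's condition.

The following examples show what cannot be improved. In all of them $\mathcal G=\mathbb R$ and $(p^0,x^0)=(0,0)$.

**Example 5.5 (exponent and smoothness; compare [7]).** Let $K=\{(x,z)\mid0\le x\le1,\ z\le x^{1/\gamma}\}$, $h(p,x)=(x,c(p))$ and $f(p,x)=x$, where $c\le1$ and $c(0)=0$. Then $F(p)=[c(p)_+^\gamma,1]$ and $\operatorname{dist}(x,F(p))\le\operatorname{res}+\operatorname{res}^\gamma$. So $F$ is boundedly R-regular of order $\gamma$, and
$$\varphi(p)=\operatorname{dist}(0,F(p))=c(p)_+^\gamma .$$
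For $c(p)=p$ we have $\varphi'\notin L^{1/(1-\gamma)}$ near $0$.

Now let $c$ be a sum of disjoint rescaled copies of a smooth bump, accumulating at $0$, with widths $1/(j\log^2j)$ and heights $(j\log j)^{-1/\gamma}$. Then $c\in\mathcal C^\kappa$ for every $\kappa<1/\gamma$, but $\varphi$ has infinite variation near $0$.

For the next two examples, put $\eta(p)=e^{-1/p^2}$ and $w(p)=p\sin(1/p)$, with $\eta(0)=w(0)=0$.

**Example 5.6 (the error bound).** The system $\eta(p)(x-w(p))=0$, $x^2\le p^2$ has $C^\infty$ coefficients, and $F(p)=\{w(p)\}$. This mapping is continuous but has infinite variation. Thus lower semicontinuity in $p$ cannot replace (2.1).

**Example 5.7 (convexity in Theorem 5.4).** The inequality
$$\eta(p)\big(\eta(p)^2-(x-w(p))^2\big)\le0$$
has $C^\infty$ coefficients and removes the interval $(w-\eta,w+\eta)$. Add the constraints $-1\le x\le1$. A removed point at distance $\delta\le\eta$ from $F(p)$ has residual at least $\delta^3$, so $F$ is boundedly R-regular of order $1/3$. Its length in the Hausdorff metric is at least the variation of $w+\eta$, which is infinite near $0$.

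## 6. Applications to bilevel programming and to roots of polynomials

Let $S(p)$ be the solution set of (1.1), and let $G(p,x)$ be an upper-level objective. The optimistic and pessimistic costs of the leader are
$$\varphi_o(p)=\min_{x\in S(p)}G(p,x),\qquad\varphi_{\rm pes}(p)=\max_{x\in S(p)}G(p,x).$$
The analysis in [1] assumes that $S$ is R-regular. This requires linear growth of the lower-level objective away from $S(p)$, and it already fails for the minimization of $(x-p)^2$. Growth of any fixed order is enough for absolute continuity.

**Theorem 6.1.** *Let $\gamma\in(0,1)$ be rational, and let $f$, $h$ and $G$ satisfy (A1). Assume that*

1. *$F$ is boundedly R-regular of order $1$ at $p^0$ relative to $P$;*
2. *$\operatorname{dist}(x,S(p))\le M(f(p,x)-\varphi(p))^\gamma$ for all $x\in F(p)$ and all $p\in P$ near $p^0$.*

*Then $\varphi_o$ and $\varphi_{\rm pes}$ are absolutely continuous of order $\gamma$ on $P$ near $p^0$.*

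*Proof.* Let $l$ be a Lipschitz constant of $f(p,\cdot)$ and $G(p,\cdot)$ on $Q$. As in Theorem 5.2, $\varphi=\Phi\circ c$ on $P$ near $p^0$, where
$$\Phi(z)=\min_{x\in Q}\{f_z(x)+lM\operatorname{dist}(h_z(x),K)\}.$$
This function is semialgebraic and Lipschitz. Put
$$\varrho(z,x)=\operatorname{dist}(h_z(x),K)+(f_z(x)-\Phi(z))_+ .$$
Apply assumption 2 at a point of $F(p)$ nearest to $x\in Q$. With assumption 1, this gives $\operatorname{dist}(x,S(p))\le M'\varrho(c(p),x)^\gamma$. Consequently, $\varphi_o=\Psi\circ c$ on $P$ near $p^0$, where
$$\Psi(z)=\min_{x\in Q}\{G_z(x)+lM'\varrho(z,x)^\gamma\}.$$
The function $\Psi$ is semialgebraic and $\gamma$-Hölder on bounded sets, so Theorem 3.1 applies. For $\varphi_{\rm pes}$, replace $G$ by $-G$. ∎

For locally bounded systems of equalities and inequalities, assumption 1 holds with $P=\operatorname{dom}F$ if the hypotheses of [1] are satisfied at every point of $F(p^0)$.

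We close with the endpoint estimate asked for in [13].

**Theorem 6.2.** *Let $n\ge2$, let $\Delta$ be a compact interval and let $c_1,\dots,c_n\in C^{n-1,1}(\Delta,\mathbb C)$. Let $\lambda:\Delta\to\mathbb C$ be continuous and satisfy*
$$\lambda^n+c_1\lambda^{n-1}+\dots+c_n=0.$$
*Then $\lambda$ is absolutely continuous and*
$$|\{t\in\Delta\mid|\lambda'(t)|>\tau\}|\le C\tau^{-n/(n-1)}\qquad(\tau>0),$$
*where $C$ depends only on $n$, $|\Delta|$ and a bound for the $C^{n-1,1}$ norms of the coefficients.*

*Proof.* Let $Z\subset\mathbb C^n$ be a closed ball, centred at the origin, that contains $c(\Delta)$. Let $\Phi_j(z)$ be the $j$-th smallest real part of the roots of the monic polynomial with coefficients $z$, counted with multiplicity. Each $\Phi_j$ is semialgebraic.

By Ostrowski's theorem [14, Section 1.3], the roots belonging to $z,z'\in Z$ can be paired at distances at most $C\|z-z'\|^{1/n}$. Hence each $\Phi_j$ is $1/n$-Hölder on $Z$. By Theorem 3.1, $\Phi_j\circ c$ is absolutely continuous of order $1/n$.

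At every point, $\operatorname{Re}\lambda$ agrees with one of the functions $\Phi_j\circ c$. Lemma 2.3 therefore gives the assertion for $\operatorname{Re}\lambda$. The imaginary part is treated in the same way. ∎
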